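# Lifting by Replicas: A Square-Root Amortized Speedup for Bipartite Matchings

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Jerrum–Sinclair chain samples a matching $M$ with probability proportional to $\lambda^{|M|}$, at a worst-case cost that grows linearly in the activity $\lambda\ge1$. Hayes and Sinclair asked whether lifting can accelerate Markov chains for matchings. We observe that no lifting of the Jerrum–Sinclair chain itself improves this linear dependence. We then obtain a square-root speedup, in an amortized sense, by lifting a chain that flips whole alternating paths and cycles. On any bipartite graph with $n$ vertices and maximum degree $\Delta$, after a set-up of expected time $\widetilde O(n^{3/2}(\lambda\Delta)^8)$, the lifted chain produces any number of almost pairwise independent samples in expected time $\widetilde O(n\sqrt{\lambda\Delta})$ each. Consequently, if $\lambda\Delta\le n^{1/15}$, the partition function of such a graph can be estimated within relative error $\varepsilon$ in total expected time $\widetilde O(n^2\sqrt{\lambda\Delta}/\varepsilon^2)$. The analysis rests on an exact Parseval formula for functions of a random matching.

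## 1 Introduction

### 1.1 Background and motivation

A lifting enlarges the state space of a Markov chain while keeping its ergodic flows. Diaconis, Holmes and Neal [7] and Chen, Lovász and Pak [2] showed that this can reduce the mixing time to about its square root. The general construction of [2], however, cannot usually be implemented. Hayes and Sinclair [9] gave an implementable lifting of a chain used in approximate counting, namely a walk on a self-reducibility tree. They asked whether the same can be done for other sampling algorithms, and singled out matchings and convex bodies. This paper addresses matchings.

The standard chain, due to Jerrum and Sinclair [12], adds, deletes or slides one edge at a time. Much recent work has improved the dependence of its running time on the size of the graph. Diffusive behavior appears in a different parameter, the activity $\lambda$, which must be large if one wants large matchings. Correlations extend only over distance about $\sqrt{\lambda\Delta}$ [1]. But an unmatched vertex moving like a random walk may need about $\lambda\Delta$ moves to travel that far. It is therefore natural to aim for a cost of $\sqrt{\lambda\Delta}$ per vertex.

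There are two obstacles. A general graph offers no obvious direction along which to keep moving. Moreover, alternating cycles create cuts that no lifting of the Jerrum–Sinclair chain can cross quickly. Even on bipartite graphs of maximum degree two, every such lifting needs $\Omega(n\lambda)$ moves between nearly independent samples (Proposition 2.4).

### 1.2 Results

We allow a separate activity $\lambda_e>0$ on each edge of a simple graph $G$ with $n\ge2$ vertices and $m$ edges. Let $\Omega$ be the set of matchings, and put

$$\lambda(M)=\prod_{e\in M}\lambda_e,\qquad Z=\sum_{M\in\Omega}\lambda(M),\qquad \pi(M)=\frac{\lambda(M)}Z,\qquad b=\max\Big\{1,\ \max_v\sum_{e\ni v}\lambda_e\Big\}.$$

For a uniform activity $\lambda\ge1$ we have $b=\lambda\Delta$.

Call random matchings $M_1,\dots,M_N$, with $N\ge2$, *$\eta$-independent samples* from $\pi$ if

$$\big|\mathbb E[f(M_i)g(M_j)]-\mathbb E_\pi f\cdot\mathbb E_\pi g\big|\le\eta\qquad\text{for all } i\ne j \text{ and all } f,g:\Omega\to[-1,1].$$

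Guarantees of this kind are familiar from volume algorithms [14]. When $\eta\le1/N$, the sample mean of any $f:\Omega\to[-1,1]$ has mean square error $O(1/N)$, as it would for independent samples.

We charge unit cost for real arithmetic. The notation $\widetilde O$ hides a fixed power of $\log(nb/\eta)$, or of $\log(nb/\varepsilon)$ in Theorem 1.2.

**Theorem 1.1.** *Let $G$ be bipartite. For every $N\ge2$ and $\eta\in(0,\frac12]$, one can generate $N$ samples from $\pi$ that are $\eta$-independent, in expected time*

$$\widetilde O\big(Nn\sqrt b+m+n^{3/2}b^8\big).$$

**Theorem 1.2.** *Let $G$ be bipartite and $\varepsilon\in(0,1]$. One can estimate $Z$ within relative error $\varepsilon$, with probability at least $3/4$, in expected time*

$$\widetilde O\big(n^2\sqrt b/\varepsilon^2+n^{3/2}b^8\big).$$

*For $b\le n^{1/15}$ this is $\widetilde O(n^2\sqrt b/\varepsilon^2)$.*

On bounded-degree bipartite graphs the amortized cost is thus $\widetilde O(n\sqrt\lambda)$ per sample, against $\Omega(n\lambda)$ in the worst case for every lifting of the Jerrum–Sinclair chain. The speedup is amortized only. We do not reduce the cost of a single sample, and we prove approximate pairwise independence, not joint independence.

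A state of our chain is a collection of matchings, or *replicas*, at a geometric sequence of activities. One replica supplies directions for another, since their symmetric difference consists of alternating paths and cycles that can be exchanged whole. Each replica also makes local moves, at speeds chosen so that it makes only $O(n)$ of them per unit time. These local moves can simulate the flip of a typical alternating *path* with a loss of only $\widetilde O(\sqrt b)$. *Cycles* are passed by exchanges to replicas of lower activity.

The main difficulty is to show that almost nothing is lost in passing through the levels, since even a constant factor for each halving of the activity would cost a power of $b$. We expand the variance of a function exactly over families of alternating paths and cycles (Lemma 4.2). We then prove that the net effect of changing the activity in the weights of this expansion is bounded by the contribution of paths alone (Lemma 4.4).

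### 1.3 Related work

The original bound of [12] is polynomial in $n$ and $\lambda$. For fixed $\lambda$, near-linear mixing was proved on bounded-degree graphs in [5], with polynomial dependence on the degree in [4], and on all graphs by Miao and Yin [16]. See [3] for the relaxation time. We claim no improvement in the regime of fixed $\lambda$. At the other extreme, the permanent algorithm of [13] handles bipartite graphs in time polynomial in $n$ and $\log\lambda$, but with a high power of $n$. We know of no earlier method for all bounded-degree bipartite graphs whose cost per sample, even amortized, is near-linear in $n$ and sublinear in $\lambda$.

Several of our ingredients come from earlier work. Crossover of matchings along alternating paths was studied by Rabinovich, Sinclair and Wigderson [17], and cluster exchanges between replicas are used in physics [11]. A ladder with many matchings per level and cycle exchanges between adjacent levels appears in the approximation scheme for perfect matchings, in the simplified form given by Liu and Meng [15]. We borrow that architecture, together with the idea of ordering the replicas by level in the analysis. Miao and Yin [16] use a monomer-preconditioned Jerrum–Sinclair dynamics with learned parameters for counting, and our local moves are in the same spirit.

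Lemma 4.6 uses the encoding of [12]; the shortness of alternating paths was exploited in [4]. Lemma 4.5 combines Godsil's path tree [8] with the exponential weighting of Combes and Thomas [6]. Lemmas 4.2–4.4 extend the two-copy identities of Heilmann and Lieb [10] to arbitrary functions. These lemmas and their use in Lemma 4.8 are, as far as we know, new.

## 2 Preliminaries

### 2.1 Markov chains and liftings

Our chains are reversible and run in continuous time. The *flow* $Q(x,x')$ is the stationary probability of $x$ times the rate of jumps from $x$ to $x'$. The *Dirichlet form* is

$$\mathcal E(f)=\sum_{\{x,x'\}}Q(x,x')\,(f(x)-f(x'))^2,$$

summed over unordered pairs, and $P_t$ denotes the semigroup. We bound correlations through a weak Poincaré inequality [18].

**Lemma 2.1.** *Suppose $\operatorname{Var}f\le\tau\mathcal E(f)+\beta$ whenever $|f|\le1$. Then $\operatorname{Var}(P_tf)\le e^{-2t/\tau}+\beta$ whenever $|f|\le1$.*

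*Proof.* Since $|P_tf|\le1$, we have $\frac d{dt}\operatorname{Var}(P_tf)=-2\mathcal E(P_tf)\le-\frac2\tau(\operatorname{Var}(P_tf)-\beta)$. □

As in [2, 9], one chain is a *lifting* of another if merging groups of its states, and adding up the corresponding stationary probabilities and flows, yields the other chain.

### 2.2 Matchings

A vertex is *free* if it is unmatched. Let $\omega(M)$ be the number of free vertices. For an induced subgraph $H$ of $G$ and $y>0$, set

$$Z_H(y)=\sum_{M\in\Omega(H)}\lambda(M)\,y^{\omega(M)}.$$

Let $\pi_{H,y}$ be the corresponding distribution, and write $\mathbb E_H$ and $\operatorname{Var}_H$ for its mean and variance when $y$ is understood. We omit $H$ when $H=G$. Thus $\pi_1=\pi$, and $\pi_y$ has activities $\lambda_e/y^2$. Let $p_v(y)$ be the probability under $\pi_y$ that $v$ is free.

**Theorem 2.2 (Heilmann and Lieb [10]).** *There are at most $|V(H)|/2$ positive reals $\theta_i$ such that $Z_H(y)=y^{|V(H)|}\prod_i(1+\theta_iy^{-2})$.*

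Hence $Z_H$ has no zero with positive real part. Also $|M|$ is distributed as a sum of at most $n/2$ independent Bernoulli variables, so $\operatorname{Var}|M|\le n/8$ and $\operatorname{Var}\omega\le n/2$. Finally $\sum_i\theta_i=\sum_e\lambda_e\le nb$, so

$$\pi_y(M\ne\emptyset)\le nb/y^2.\tag{1}$$

The components of a symmetric difference $M\triangle M'$ are paths and even cycles. To *exchange* a component is to move each of its edges to the other matching.

**Lemma 2.3.** *Let $y\ge1$.*

*(a) Every vertex has $p_v\ge1/(2b)$.*

*(b) For every $H$ and $u\in V(H)$, we have $|\mathbb E_H\omega-\mathbb E_{H-u}\omega|\le1$.*

*(c) If $G$ is bipartite and $uv$ is an edge, then $\lambda_{uv}y^{-2}p_up_v\le\pi_y(uv\in M)$.*

*Proof.* For each edge $uv$ we have $\pi_y(uv\in M)=\lambda_{uv}y^{-2}\pi_y(u,v\text{ free})$. Summing over $u$ gives $1-p_v\le bp_v$, which implies (a).

For (b), take independent $M\sim\pi_{H,y}$ and $M'\sim\pi_{H-u,y}$, and exchange the path of $M\triangle M'$ starting at $u$, if there is one. This is a weight-preserving bijection onto $\Omega(H-u)\times\Omega(H)$. It turns $M$ into a sample from $\pi_{H-u,y}$ and lowers its size by $0$ or $1$. One vertex has also been removed, so $\omega$ changes by $\pm1$.

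For (c), let $u$ be free in $M$ and $v$ free in $M'$, and exchange the path starting at $v$, if there is one. This path could reach $u$ only by ending there after an even number of edges, which is impossible in a bipartite graph. So both $u$ and $v$ are free in the new first matching. The map is injective and preserves the weight of the pair. Hence $p_up_v\le\pi_y(u,v\text{ free})$. □

**The Jerrum–Sinclair chain.** For uniform activity $\lambda\ge1$, one step picks a uniformly random edge $e$. If $e\in M$, it is deleted with probability $1/\lambda$. Otherwise, if $e$ has a free endpoint, it is added, and any edge of $M$ that meets it is removed. The following is the usual conductance argument.

**Proposition 2.4.** *Let $G$ consist of $n/7$ four-cycles and $n/7$ three-vertex paths, all disjoint. Run any lifting of the Jerrum–Sinclair chain in stationarity. If the matchings at steps $0$ and $t$ are $\frac1{10}$-independent, then $t\ge m\lambda/15$. Moreover, each step changes the matching with probability at least $1/6$.*

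*Proof.* Fix an edge $e$ of a four-cycle, and let $A=\{M:e\in M\}$. Then $\pi(A)=(\lambda+\lambda^2)/(1+4\lambda+2\lambda^2)\in[\frac27,\frac12]$.

Deletions carry flow at most $1/(2m\lambda)$ out of $A$. A slide can remove $e$ only if $e$ is the sole matched edge of its cycle, which has probability at most $1/(2\lambda)$. So slides carry flow at most $1/(m\lambda)$. Lifting preserves these flows. The probability of being in $A$ at step $0$ and outside $A$ at step $t$ is therefore at most $3t/(2m\lambda)$. It must be at least $\pi(A)(1-\pi(A))-\frac1{10}\ge\frac1{10}$.

For the last claim, each three-vertex path always has an edge whose selection changes $M$, and there are $m/6$ such paths. □

### 2.3 Pieces

A *piece* $K$ is a subgraph that is either a path with at least one edge or an even cycle. Write $v(K)$ for its number of vertices, $\lambda(K)$ for the product of its activities, and $G-K$ for the graph with its vertices deleted. The edges of $K$ split into two matchings $K^+$ and $K^-$. We fix the labels so that $|K^+|\ge|K^-|$. A path is *odd* if it has an odd number of edges. In sums, $K$ ranges over pieces and $P$ over pieces that are paths.

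A *family* $\mathcal K$ is a set, possibly empty, of vertex-disjoint pieces. If it contains $c$ paths, its *weight* is

$$\mu_y(\mathcal K)=4^{|\mathcal K|}\,y^{2c}\,\Big(\frac{Z_{G-\mathcal K}(y)}{Z_G(y)}\Big)^2\prod_{K\in\mathcal K}\lambda(K).\tag{2}$$

A piece $K$ is a component of $M\triangle M'$ exactly when $M=R\cup K^\pm$ and $M'=R'\cup K^\mp$ for matchings $R,R'$ of $G-K$. So for independent $M,M'\sim\pi_y$, all pieces of $\mathcal K$ are components with probability $2^{-|\mathcal K|}\mu_y(\mathcal K)$. Given this event, the restrictions of $M$ and $M'$ to $G-\mathcal K$ are independent samples from $\pi_{G-\mathcal K,y}$.

When $y$ is understood, $\mu_H$ denotes the weight computed in $H$. For vertex-disjoint families, (2) gives

$$\mu(\mathcal K\cup\mathcal J)=\mu(\mathcal K)\,\mu_{G-\mathcal K}(\mathcal J).\tag{3}$$

## 3 The lifted chain

Let $C_0$ be a sufficiently large absolute constant, and set

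$$\Gamma=\lceil C_0\ln(nb/\eta)\rceil,\quad \alpha=\Gamma^{-3},\quad T=\Gamma^4,\quad L=5\Gamma\sqrt b,\quad q=\lceil28Lb^3\rceil,\quad \delta=900\,nb\,e^{-\Gamma}.$$

We take $C_0$ large enough that $\Gamma\ge100$, and that each of the finitely many polynomials in $n,b,\Gamma,1/\eta$ arising in error terms below is at most $e^{\Gamma/100}$. The construction has three steps.

**Step 1: Replicas.** For $0\le j\le T$, let $y_j=e^{j\alpha}$, so that $y_0=1$ and $y_T=e^\Gamma$. A state consists of $q$ matchings at each level $j$. In the stationary distribution $\Pi$ they are independent, and those at level $j$ have law $\pi_{y_j}$.

**Step 2: Local moves.** At a level with parameter $y$, each vertex has a *speed* $r_v\in[p_v(y),1]$. The speeds are *tuned* if also $r_v\le2p_v(y)$. Every replica at this level moves as follows.

- A free vertex $u$ *captures* a neighbor $v$ at rate $\lambda_{uv}y^{-2}r_v$. The edge $uv$ is added, and the previous edge at $v$, if any, is removed.
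- A matched edge $uv$ is deleted at rate $r_u+r_v$.

A slide around $v$ is undone by another capture of $v$, and an edge with two free ends is added at total rate $\lambda_{uv}y^{-2}(r_u+r_v)$. So these moves are reversible for $\pi_y$. Call their Dirichlet form $\mathcal L_y$.

**Step 3: Exchanges.** For matchings $M,M'$ with parameters $y,y'$, consider the dynamics that exchanges each component $K$ of $M\triangle M'$ with $v(K)\le L$ at rate $\min\{1,\rho\}$. Here $\rho$ is the ratio of the new to the old probability under $\pi_y\otimes\pi_{y'}$. It equals $1$ unless $K$ is an odd path, in which case it is $(y'/y)^{\pm2}$.

Let $\pi_y[K^\pm]$ be the probability of the event $\{R\cup K^\pm:R\in\Omega(G-K)\}$, so that $\mu_y(K)=4\pi_y[K^+]\pi_y[K^-]$. The Dirichlet form of the exchange dynamics is

$$\mathcal X_{y,y'}(h)=\sum_{v(K)\le L}\chi(K)\,\mathbb E\big(h(R\cup K^+,R'\cup K^-)-h(R\cup K^-,R'\cup K^+)\big)^2,\tag{4}$$

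where $R\sim\pi_{G-K,y}$ and $R'\sim\pi_{G-K,y'}$ are independent, and

$$\chi(K)=\min\big\{\pi_y[K^+]\pi_{y'}[K^-],\ \pi_y[K^-]\pi_{y'}[K^+]\big\}.$$

We run this dynamics, slowed by a factor $q$, on every pair of replicas at consecutive levels.

The whole chain is reversible for $\Pi$, with Dirichlet form

$$\mathcal E(F)=\sum_k\mathcal L_k(F)+\frac1q\sum_{k\sim k'}\mathcal X_{kk'}(F).$$

Here $k\sim k'$ means that replica $k'$ is one level above replica $k$. The forms $\mathcal L_k$ and $\mathcal X_{kk'}$ act on the named replicas and are averaged over the others.

Projecting onto one replica at level $0$ exhibits this chain as a lifting of a chain on $\Omega$ that makes local moves and flips whole pieces. The flip rates of that chain involve unknown ratios of partition functions. Unlike the liftings of [2, 7, 9], ours is reversible, and its role is to make these long moves implementable.

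**Lemma 3.1.** *After $\widetilde O(m+qn)$ initialization, the chain can be simulated for time $t\ge1$ at expected cost $\widetilde O(qnbt)$. If $G$ is bipartite, the speeds are tuned and the start is stationary, then the expected cost is $\widetilde O(qnt)$.*

*Proof.* Keep the total rate of local moves at each vertex of each replica in a balanced tree. For each level, keep prefix sums of the capture rates around each vertex. A local move then costs $\widetilde O(1)$. In one replica, deletions have total rate at most $n$, and captures at most $nb$. Under the extra hypotheses, Lemma 2.3(c) bounds the mean capture rate by

$$\sum_u\sum_{v:\,uv\in E(G)}\lambda_{uv}y^{-2}p_ur_v\le2\sum_u\sum_{v:\,uv\in E(G)}\pi_y(uv\in M)\le2n.$$

For exchanges, let each triple $(k,k',v)$ with $k\sim k'$ ring at rate $1/q$. The total rate is $Tqn$. On a ring, explore the component $K$ of $v$, if there is one, a vertex at a time. Give up with probability $1/i$ on finding the $i$th vertex, for $i\ge2$, and give up if $i>L$. If the exploration finishes, exchange $K$ with probability $\min\{1,\rho\}$.

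For $v(K)\le L$ the exploration finishes with probability $1/v(K)$, so $K$ is proposed at total rate $1/q$, as required. In expectation a ring explores $O(\log L)$ vertices and changes $O(1)$ edges. □

This is the only place where bipartiteness is needed.

## 4 Analysis of the lifted chain

**Theorem 4.1.** *There is $\tau=O(\Gamma^8\sqrt b)$ such that, for every graph $G$, all speeds $r_v\in[p_v,1]$, and every function $F$ of the lifted state with $|F|\le1$,*

$$\operatorname{Var}_\Pi F\le\tau\,\mathcal E(F)+e^{-\Gamma/2}.$$

The proof occupies the rest of this section.

### 4.1 An expansion over pieces

Fix $y\geq1$. For $f:\Omega\to\mathbb R$ and a piece $K$, define two functions of $R\in\Omega(G-K)$:

$$D_Kf(R)=\frac{f(R\cup K^+)-f(R\cup K^-)}2,\qquad A_Kf(R)=\frac{f(R\cup K^+)+f(R\cup K^-)}2.$$

These operators commute for vertex-disjoint pieces. For a family $\mathcal K$, put $D_{\mathcal K}=\prod_{K\in\mathcal K}D_K$ and $\hat f(\mathcal K)=\mathbb E_{G-\mathcal K}D_{\mathcal K}f$. In particular $\hat f(\emptyset)=\mathbb Ef$. The next two lemmas hold for every graph, and we will also apply them to induced subgraphs.

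**Lemma 4.2.** *For all $f,g$, we have $\mathbb E[fg]=\sum_{\mathcal K}\mu(\mathcal K)\hat f(\mathcal K)\hat g(\mathcal K)$.*

*Proof.* Take independent $M,M'\sim\pi_y$, and condition on $M\cap M'$ and $M\triangle M'$. Let $\mathcal C$ be the set of components. The signs $\sigma_K$ that record whether $K^+$ or $K^-$ lies in $M$ are independent and uniform. Expand

$$f(M)=\sum_{\mathcal S\subseteq\mathcal C}f_{\mathcal S}\prod_{K\in\mathcal S}\sigma_K,$$

and similarly $g$. For $\mathcal K\subseteq\mathcal C$, let $R,R'$ be the restrictions of $M,M'$ to $G-\mathcal K$. The matching $M'$ has signs $-\sigma$, so

$$\mathbb E_\sigma\big[D_{\mathcal K}f(R)\,D_{\mathcal K}g(R')\big]=\sum_{\mathcal S\supseteq\mathcal K}(-1)^{|\mathcal S|-|\mathcal K|}f_{\mathcal S}g_{\mathcal S}.$$

Multiply by $2^{|\mathcal K|}$ and sum over $\mathcal K\subseteq\mathcal C$. By the binomial theorem the right side becomes $\sum_{\mathcal S}f_{\mathcal S}g_{\mathcal S}=\mathbb E_\sigma[f(M)g(M)]$. Now remove the conditioning. By Section 2.3, the family $\mathcal K$ contributes $\mu(\mathcal K)\hat f(\mathcal K)\hat g(\mathcal K)$ to the left side. □

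Applying the lemma to $D_Kf$ in $G-K$, and using (3), gives

$$\mu(K)\,\mathbb E_{G-K}(D_Kf)^2=\sum_{\mathcal K\ni K}\mu(\mathcal K)\hat f(\mathcal K)^2,\qquad \mu(K)\operatorname{Var}_{G-K}D_Kf=\sum_{\substack{\mathcal K\ni K\\|\mathcal K|\ge2}}\mu(\mathcal K)\hat f(\mathcal K)^2.\tag{5}$$

**Lemma 4.3.** *For every $f$,*

$$\sum_P\mu(P)\big(\mathbb E_{G-P}A_Pf-\mathbb Ef\big)^2\le\sum_P\mu(P)\hat f(P)^2.$$

*Proof.* We may assume $\mathbb Ef=0$. For independent $M,M'\sim\pi_y$, we then have

$$\mathbb E\Big[f(M)f(M')\,\frac{\omega(M)+\omega(M')}2\Big]=0.$$

The last factor counts the vertices free in both matchings, plus the path components of $M\triangle M'$. A vertex $u$ contributes $\big(\mathbb E[f\mathbf 1_{u\text{ free}}]\big)^2\ge0$ to the expectation. A path $P$ contributes

$$\tfrac12\mu(P)\,\mathbb E_{G-P}f(R\cup P^+)\,\mathbb E_{G-P}f(R\cup P^-)=\tfrac12\mu(P)\big((\mathbb E_{G-P}A_Pf)^2-\hat f(P)^2\big).$$

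So the contributions of the paths have nonpositive sum. □

Let a dot denote $y\,\frac{d}{dy}$, and define the *path energy*

$$\mathcal P(f)=\sum_P\mu(P)\,\mathbb E_{G-P}(D_Pf)^2.$$

The next lemma is the central step. Cycles appear on the left side of (6), but the right side involves only differences along paths.

**Lemma 4.4.** *For every $f$,*

$$\Big|\sum_{\mathcal K}\dot\mu(\mathcal K)\hat f(\mathcal K)^2\Big|\le2\mathcal P(f).\tag{6}$$

*Consequently,*

$$\Big|\sum_K\dot\mu(K)\hat f(K)^2\Big|\le2\mathcal P(f)+3\sum_Kv(K)\mu(K)\operatorname{Var}_{G-K}D_Kf.\tag{7}$$

*Proof.* The function $D_K\omega$ is the constant $-1$ if $K$ is an odd path, and is $0$ otherwise. So Lemma 4.2 gives, for any fixed function $g$ on $\Omega(H)$,

$$y\frac d{dy}\mathbb E_Hg=\operatorname{Cov}_H(\omega,g)=-\sum_{P\text{ odd}}\mu_H(P)\,\mathbb E_{H-P}D_Pg.\tag{8}$$

We differentiate $\mathbb Ef^2$ in two ways. Let $\sum^*$ run over pairs $(\mathcal K,P)$ with $P$ an odd path in $G-\mathcal K$, and write $\mathcal K+P$ for $\mathcal K\cup\{P\}$.

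First, differentiate the identity $\mathbb Ef^2=\sum_{\mathcal K}\mu(\mathcal K)\hat f(\mathcal K)^2$ term by term. Using (8) in $G-\mathcal K$, and then (3),

$$y\frac d{dy}\mathbb Ef^2=\sum_{\mathcal K}\dot\mu(\mathcal K)\hat f(\mathcal K)^2-2{\sum}^*\mu(\mathcal K+P)\,\hat f(\mathcal K+P)\,\hat f(\mathcal K).$$

Second, apply (8) to $g=f^2$. Since $D_P(f^2)=2\,D_Pf\cdot A_Pf$, Lemma 4.2 in $G-P$ yields

$$y\frac d{dy}\mathbb Ef^2=-2{\sum}^*\mu(\mathcal K+P)\,\hat f(\mathcal K+P)\,\mathbb E_{G-\mathcal K-P}A_PD_{\mathcal K}f.$$

Comparing the two expressions,

$$\sum_{\mathcal K}\dot\mu(\mathcal K)\hat f(\mathcal K)^2=-2\sum_{\mathcal K}\mu(\mathcal K)\sum_{P\text{ odd}}\mu_{G-\mathcal K}(P)\,\hat f(\mathcal K+P)\Big(\mathbb E_{G-\mathcal K-P}A_PD_{\mathcal K}f-\hat f(\mathcal K)\Big).$$

Apply Cauchy–Schwarz to the inner sum, and then Lemma 4.3 to the function $D_{\mathcal K}f$ in $G-\mathcal K$. The inner sum is at most $\sum_P\mu_{G-\mathcal K}(P)\hat f(\mathcal K+P)^2$ in absolute value. Summing over $\mathcal K$ and using (3) and (5) proves (6).

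For (7), formula (2) gives $\dot\mu(\mathcal K)/\mu(\mathcal K)=2c+2(\mathbb E_{G-\mathcal K}\omega-\mathbb E\omega)$. Each path has at least two vertices, so Lemma 2.3(b) implies

$$|\dot\mu(\mathcal K)|\le3\mu(\mathcal K)\sum_{K\in\mathcal K}v(K).\tag{9}$$

The empty family contributes nothing to (6). Bound the families with at least two pieces by (9) and the second identity in (5). □

### 4.2 Regular pieces

**Lemma 4.5.** *For each $y\ge1$, the pieces can be classified as regular or irregular so that $\sum_{K\text{ irregular}}\mu_y(K)\le\delta$, and every regular $K$ satisfies, with $y'=e^\alpha y$,*

$$v(K)\le L,\qquad\Big|\ln\frac{\mu_{y'}(K)}{\mu_y(K)}\Big|\le\frac1{10},\qquad\mu_{y'}(K)\ge\Big(1-\frac1T\Big)\mu_y(K)+\alpha\dot\mu_y(K).\tag{10}$$

*Proof.* By Theorem 2.2, formula (2) defines an analytic, zero-free function $z\mapsto\mu_z(K)$ on $\operatorname{Re}z>0$. Let $|z-y|\le y/2$ and $\kappa=1/(10\sqrt b)$.

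Fix a vertex $u$, and consider vectors indexed by the simple paths $W$ starting at $u$, including the trivial one. Define

$$(S\phi)(W)=\sum_e\sqrt{\lambda_e}\,\phi(W+e),$$

summed over the one-edge extensions of $W$. The matrix $SS^{\mathsf T}$ is diagonal with entries at most $b$, so $\|S\|\le\sqrt b$. Put

$$\phi(W)=e^{\kappa(v(W)-1)}\sqrt{\lambda(W)}\;Z_{G-W}(z)/Z_G(z).$$

Apply the recursion $Z_H=zZ_{H-w}+\sum_{w'}\lambda_{ww'}Z_{H-w-w'}$, where $w$ is the last vertex of $W$ and $H$ is $G$ minus the other vertices of $W$. This gives

$$(z+e^{-\kappa}S-e^{\kappa}S^{\mathsf T})\phi=\mathbf 1_u,$$

where $\mathbf 1_u$ is the indicator of the trivial path. Taking the real part of the inner product with $\phi$,

$$\|\phi\|\ge\big(\operatorname{Re}z-2\sqrt b\sinh\kappa\big)\|\phi\|^2\ge\tfrac y4\|\phi\|^2.$$

Hence $\|\phi\|^2\le16/y^2$.

Deleting one edge from a cycle $K$ gives a path $W$ that has the same vertices, determines $K$, and satisfies $\lambda(K)\le b\lambda(W)$. Summing over $u$, we therefore obtain

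$$\sum_Ke^{2\kappa v(K)}|\mu_z(K)|\le e^{2\kappa}\,n\,\frac{16}{y^2}\,(4|z|^2+4b)\le300nb.\tag{11}$$

Let $\mu^*(K)=\max_{|z-y|\le y/4}|\mu_z(K)|$. By Cauchy's formula, this is at most twice the average of $|\mu_z(K)|$ over the circle $|z-y|=y/2$. So $\sum_K\mu^*(K)\le600nb$. Call $K$ *regular* if $v(K)\le L$ and $\mu^*(K)\le e^\Gamma\mu_y(K)$. Since $2\kappa L=\Gamma$, the irregular pieces have total weight at most $(300+600)nb\,e^{-\Gamma}=\delta$.

For regular $K$, the function $\ln(\mu_{ye^s}(K)/\mu_y(K))=\sum_{i\ge1}c_is^i$ is analytic on $|s|\le1/5$, and has real part at most $\Gamma$ there. The Borel–Carathéodory coefficient bound gives $|c_i|\le2\Gamma\,5^i$. Its value at $s=\alpha$ is thus at most $20\Gamma\alpha\le1/10$ in absolute value, and lies within $100\Gamma\alpha^2\le1/T$ of $c_1\alpha$. Now use $c_1=\dot\mu_y(K)/\mu_y(K)$ and $e^x\ge1+x$. □

### 4.3 Two flow bounds

The first bound accounts for the factor $\sqrt b$ in Theorem 4.1.

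**Lemma 4.6.** *If $y\ge1$ and $|f|\le2$, then $\mathcal P(f)\le L\,\mathcal L_y(f)+4\delta$.*

*Proof.* Paths with $v(P)>L$ contribute at most $4\delta$, by Lemma 4.5. The others contribute

$$\sum_{v(P)\le L}\ \sum_{R,R'\in\Omega(G-P)}\pi_y(R\cup P^-)\,\pi_y(R'\cup P^+)\,\big(f(R\cup P^+)-f(R\cup P^-)\big)^2.$$

Fix an orientation $u_0u_1u_2\cdots$ of each $P$ with $u_0u_1\in P^+$. Move from $R\cup P^-$ to $R\cup P^+$ by letting $u_0$ capture $u_1$, then $u_2$ capture $u_3$, and so on. This takes at most $L/2$ steps.

Suppose this route includes the capture of $v$ by $u$ in state $M$. Let $M^*$ consist of $R'$ and the edges of $P$ outside $M\cup\{uv\}$. Then $M^*$ is a matching in which $v$ is free, and

$$\pi_y(R\cup P^-)\,\pi_y(R'\cup P^+)=\lambda_{uv}y^{-2}\,\pi_y(M)\,\pi_y(M^*).$$

The path $P$ is the component of $uv$ in $(M\triangle M^*)\cup\{uv\}$. So for a given capture, $M^*$ determines $(P,R,R')$. The total weight of routes through the capture is therefore at most $\lambda_{uv}y^{-2}\pi_y(M)p_v$, which is at most the flow of that capture.

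Summing flow times squared difference over all captures gives at most $2\mathcal L_y(f)$. Cauchy–Schwarz along each route finishes the proof. □

The second bound is crude, and affects only the number of replicas and the set-up time. For a function $h$ of two matchings, let $\mathcal L^{(1)}(h)$ and $\mathcal L^{(2)}(h)$ be the local Dirichlet forms in its two arguments, each averaged over the other argument.

**Lemma 4.7.** *If $1\le y\le y'\le e^\alpha y$, then $\mathcal X_{y,y'}(h)\le q\,\big(\mathcal L^{(1)}(h)+\mathcal L^{(2)}(h)\big)$ for every $h$.*

*Proof.* Fix an ordering $e_1,\dots,e_\ell$ of the edges along each piece $K$. Route the exchange from $(R\cup K^+,R'\cup K^-)$ as follows. Delete $e_\ell$ if $K$ is a cycle, and then delete $e_1$. Next, for $i=1,\dots,\ell$, delete $e_{i+1}$ if it exists and is still present, and add $e_i$ to its new matching. This takes at most $2L$ additions and deletions.

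Describe a step by its edge $e$ and by the state $(M,M')$, before or after the step, in which $e$ is present. At most two edges of $K$ are absent from this state. The edges already transferred form an initial segment, so the net transfer between the two matchings is at most one edge. Hence the weight of $(K,R,R')$ in (4) is at most

$$2\,\pi_y(M)\,\pi_{y'}(M')\prod_{e'\text{ absent}}\lambda_{e'}.$$

The step and the absent edges determine $(K,R,R')$. Indeed, $K$ is the component of $e$ once the absent edges are restored to $M\triangle M'$. They can be restored in an order in which each meets an end of the current component of $e$. So the sum of $\prod\lambda_{e'}$ over all possibilities is at most $1+2b+4b^2\le7b^2$.

The flow of the step is at least $\pi_y(M)\pi_{y'}(M')/b$, by Lemma 2.3(a). Cauchy–Schwarz now gives the claim with constant $2L\cdot14b^2\cdot b\le q$. □

### 4.4 Passing through the levels

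Write $(f\oplus g)(M,M')=f(M)+g(M')$.

**Lemma 4.8.** *There is an absolute constant $C_1$ such that, for $0\le j\le T$ and all $f_j,\dots,f_T:\Omega\to[-2,2]$,*

$$\operatorname{Var}_{\pi_{y_j}}f_j\le C_1(L+T)\sum_{l=j}^{T-1}\Big(\mathcal L_{y_l}(f_l)+\mathcal X_{y_l,y_{l+1}}(f_l\oplus f_{l+1})\Big)+C_1Tn\delta.$$

*Proof.* At parameter $y_l$, write $\mu_l$ for the weights, and put

$$a_l(K)=\hat f_l(K),\qquad V_l(K)=\operatorname{Var}_{G-K}D_Kf_l,\qquad \mathcal A_l=\sum_K\mu_l(K)a_l(K)^2.$$

Abbreviate the two energies in the statement to $\Lambda_l$ and $\Xi_l$, respectively. By Lemma 4.2 and (1),

$$\mathcal A_T\le\operatorname{Var}f_T\le16nb\,e^{-2\Gamma}\le\delta.$$

This settles the case $j=T$.

Let $l<T$, and let $\sum'$ run over the pieces regular at $y_l$. The two numbers in the definition of $\chi(K)$ have product $\mu_l\mu_{l+1}/16$ and ratio at most $e^{2\alpha}$. For regular $K$, (10) therefore gives

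$$4\chi(K)\ge e^{-\alpha}\sqrt{\mu_l\mu_{l+1}}\ge\tfrac12\max\{\mu_l,\mu_{l+1}\}.$$

For $h=f_l\oplus f_{l+1}$, the difference in (4) is $2D_Kf_l(R)-2D_Kf_{l+1}(R')$. As $R$ and $R'$ are independent, its mean square is $4\big((a_l-a_{l+1})^2+V_l+V_{l+1}\big)$. Hence

$${\sum}'\mu_lV_l\le2\Xi_l,\qquad{\sum}'\mu_{l+1}(a_l-a_{l+1})^2\le2\Xi_l.\tag{12}$$

Insert (12) and Lemma 4.6 into (7). By (9) and Lemma 4.5, irregular pieces contribute $O(n\delta)$ to either side. So

$$\Big|{\sum}'\dot\mu_la_l^2\Big|\le2L\Lambda_l+6L\Xi_l+O(n\delta).$$

The last inequality in (10) now yields

$$\Big(1-\frac1T\Big)\mathcal A_l\le{\sum}'\mu_{l+1}a_l^2+6L(\Lambda_l+\Xi_l)+O(n\delta).$$

Next use $a_l^2\le(1+\frac1T)a_{l+1}^2+(1+T)(a_l-a_{l+1})^2$ and (12) to get

$$\Big(1-\frac1T\Big)\mathcal A_l\le\Big(1+\frac1T\Big)\mathcal A_{l+1}+6(L+T)(\Lambda_l+\Xi_l)+O(n\delta).$$

Iterating over at most $T$ levels loses only a constant factor. This bounds $\mathcal A_j$ by an expression of the required form. Finally, Lemma 4.2, (5) and (12) give

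$$\operatorname{Var}f_j\le\mathcal A_j+\sum_K\mu_jV_j\le\mathcal A_j+2\Xi_j+4\delta.\qquad\square$$

*Proof of Theorem 4.1.* Number the replicas $X_1,X_2,\dots$ in order of increasing level, and let $E_k$ average over $X_k$. Consider the Hoeffding decomposition

$$F=\sum_SF_S,\qquad F_S=\prod_{k\in S}(I-E_k)\prod_{k\notin S}E_k\,F.$$

The local generators commute with every $E_k$. So the $F_S$ are orthogonal both in $L^2(\Pi)$ and for each form $\mathcal L_k$.

For $U\subseteq\{i,i+1,\dots\}$, let $F^i_U$ be the sum of the $F_S$ with $S\cap\{i,i+1,\dots\}=U$. Then

$$\operatorname{Var}F=\sum_i\mathbb E\big(F^i_{\{i\}}\big)^2.$$

For $k\ge i$, the function $F^i_{\{k\}}=\mathbb E[F\mid X_{<i},X_k]-\mathbb E[F\mid X_{<i}]$ is bounded by $2$. It satisfies $\mathcal L_k(F^i_{\{k\}})\le\mathcal L_k(F)$.

Now let $i\le k$ and $k\sim k'$. We have

$$F^i_\emptyset+F^i_{\{k\}}+F^i_{\{k'\}}+F^i_{\{k,k'\}}=\mathbb E[F\mid X_{<i},X_k,X_{k'}].$$

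By Jensen's inequality, the value of $\mathcal X_{kk'}$ on the right side is at most $\mathcal X_{kk'}(F)$. The term $F^i_\emptyset$ depends on neither $X_k$ nor $X_{k'}$. Every set $S$ occurring in $F^i_{\{k,k'\}}$ also occurs in $F^k_{\{k,k'\}}$. Writing $\mathcal L=\sum_k\mathcal L_k$, Lemma 4.7 therefore gives

$$\mathcal X_{kk'}\big(F^i_{\{k\}}+F^i_{\{k'\}}\big)\le2\mathcal X_{kk'}(F)+2q\,\mathcal L\big(F^k_{\{k,k'\}}\big).\tag{13}$$

Fix a replica $i$, at level $j$. Put $k_j=i$, and for each $l>j$ independently choose a uniformly random replica $k_l$ at level $l$. With $X_{<i}$ fixed, apply Lemma 4.8 to $f_l=F^i_{\{k_l\}}$. Then average over $X_{<i}$ and the $k_l$, and sum over $i$.

A given pair $k\sim k'$ occurs as $(k_l,k_{l+1})$ with probability $1/q$ if $i=k$, with probability $1/q^2$ if $i$ is at a lower level than $k$, and never otherwise. These probabilities sum over $i$ to at most $T/q$. Using (13),

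$$\operatorname{Var}F\le C_1(L+T)\frac Tq\sum_{k\sim k'}\Big(\mathcal L_k(F)+2\mathcal X_{kk'}(F)+2q\,\mathcal L\big(F^k_{\{k,k'\}}\big)\Big)+C_1q(T+1)Tn\delta.$$

The function $F^k_{\{k,k'\}}$ collects exactly the sets $S$ whose two largest elements are $k$ and $k'$. Hence $\sum_{k\sim k'}\mathcal L(F^k_{\{k,k'\}})\le\mathcal L(F)$. The first term is thus at most $\tau\mathcal E(F)$, with

$$\tau=4C_1T(L+T)=O(\Gamma^8\sqrt b).$$

The second term is at most $e^{-\Gamma/2}$, by the choice of $C_0$. □

## 5 Sampling and counting

It remains to find a stationary start and tuned speeds. Standard annealing suffices.

**Lemma 5.1.** *After a one-time cost $\widetilde O(m+n)$, for any $y\ge1$ one can sample within total variation distance $e^{-\Gamma/3}$ of $\pi_y$ in expected time $\widetilde O(n^{3/2}b^{9/2})$.*

*Proof.* Use local moves on a single matching, with all speeds equal to $1$. For $|f|\le1$, identity (5) and Lemmas 4.2, 4.5 and 4.7 give

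$$\operatorname{Var}f\le\sum_K\mu(K)\,\mathbb E_{G-K}(D_Kf)^2\le\mathcal X_{y,y}(f\oplus0)+\delta\le q\mathcal L_y(f)+\delta.$$

By Lemma 2.1, $\operatorname{Var}(P_{q\Gamma}f)\le2\delta$.

Let $y'=ye^{1/\sqrt n}$. The second derivative of $s\mapsto\ln Z_G(e^s)$ is $\operatorname{Var}\omega\le n/2$. Hence

$$\mathbb E_{\pi_y}\Big(\frac{\pi_{y'}}{\pi_y}\Big)^2=\frac{Z_G(y)\,Z_G(y'^2/y)}{Z_G(y')^2}\le2.$$

By Cauchy–Schwarz, running the chain with parameter $y$ for time $q\Gamma$ takes $\pi_{y'}$ to within distance $2\sqrt\delta$ of $\pi_y$.

Let $I=\lceil\Gamma\sqrt n\rceil$. By (1), the empty matching is within distance $nb\,e^{-2\Gamma}$ of the distribution with parameter $ye^{I/\sqrt n}$. Start there, and descend to $y$ in $I$ such stages. The errors add up to at most $e^{-\Gamma/3}$. The jump rate never exceeds $2nb$, so the cost is $\widetilde O(\sqrt n\cdot q\cdot nb)$. □

*Proof of Theorem 1.1.* Draw $2q$ independent samples at each level using Lemma 5.1. This costs $\widetilde O(m+n^{3/2}b^8)$. Use $q$ of them as the initial replicas. From the other $q$, compute the fraction $\tilde p_v$ in which $v$ is free, and set $r_v=\min\{1,\frac32\tilde p_v\}$.

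Since $qp_v\ge70\Gamma$, a Chernoff bound shows that exact samples would give $|\tilde p_v-p_v|\le p_v/3$, except with probability $2e^{-2\Gamma}$. So, except with probability $e^{-\Gamma/4}$, the set-up can be coupled to agree with an ideal one. In the ideal set-up the speeds are tuned, and the initial state has law $\Pi$ independently of them.

Run the lifted chain, and output the $q$ replicas at level $0$ at times $0,\Gamma\tau,2\Gamma\tau,\dots$, until $N$ matchings have been produced. In the ideal run, given the speeds, each output has law $\pi$, and outputs at the same time are independent. By Theorem 4.1 and Lemma 2.1,

$$\operatorname{Var}(P_tF)\le2e^{-\Gamma/2}\qquad\text{whenever } |F|\le1\text{ and }t\ge\Gamma\tau.$$

So functions bounded by $1$ of outputs at different times have covariance at most $2e^{-\Gamma/4}$ in absolute value. Allowing for failure of the coupling, the total error is at most $4e^{-\Gamma/4}\le\eta$.

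By Lemma 3.1, the ideal run has expected cost $\widetilde O(Nn\sqrt b)$ beyond initialization. If the coupling fails, this bound grows by a factor of at most $b$, and $be^{-\Gamma/4}\le1$. □

*Proof of Theorem 1.2.* Let $\psi(s)$ be the mean of $|M|$ under $\pi_{e^s}$. Theorem 2.2 gives

$$\psi(s)=\sum_i\frac{\theta_i}{\theta_i+e^{2s}},\qquad\ln Z=2\int_0^\infty\psi(s)\,ds.$$

Truncating the integral at $J=\lceil\ln(10nb/\varepsilon)\rceil$ changes the right side by at most $nb\,e^{-2J}\le\varepsilon/10$.

The function $\psi$ is analytic and bounded by $n$ on the strip $|\operatorname{Im}s|\le\pi/4$. On each unit interval it is therefore within $O(n(2/\pi)^{2k})$ of a polynomial of degree less than $2k$. The $k$-point Gauss rule integrates such polynomials exactly and has positive weights. Take $k$ to be a large constant times $J$. Then $\ln Z$ is within $\varepsilon/5$ of a positive combination of $O(J^2)$ values $\psi(s)$, with total weight $2J$.

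At each node $s$, apply Theorem 1.1 to the activities $\lambda_ee^{-2s}$, whose parameter is at most $b$. Estimate $\psi(s)$ by the average size of the $N$ samples. Since $\operatorname{Var}|M|\le n/8$, the mean square error is at most $n/N+n^2\eta$. This is at most $(\varepsilon/20J)^2$ for suitable $N=\Theta(nJ^2/\varepsilon^2)$ and $\eta=\Theta(\varepsilon^2/(nJ)^2)$.

The combined estimate then has root mean square sampling error at most $\varepsilon/10$. With probability at least $3/4$, it is within $2\varepsilon/5$ of $\ln Z$. Its exponential is the required estimate of $Z$. □

## 6 Conclusions and future work

The linear dependence on the activity cannot be removed by lifting the Jerrum–Sinclair chain. On bipartite graphs, and in the amortized sense, it drops to a square root once other matchings are available to supply directions. Three questions remain.

First, can bipartiteness be removed? Theorem 4.1 holds on every graph. What fails is Lemma 2.3(c), because in an odd cycle two adjacent vertices can each be free often while rarely being free together. The local moves can then be too frequent to simulate within our budget.

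Second, can a single sample be drawn from scratch in time $\widetilde O(m+n\sqrt b)$? With our chain this would require polylogarithmically many replicas, and a bound on mixing from a cold start in place of Theorem 4.1.

Third, our chain is reversible. Exchanges conserve the total number of replicas containing each edge, and these totals change only through reversible local moves. Giving those moves momentum, as in [7, 9], might lower the dependence on $b$ further.

## References

1. M. Bayati, D. Gamarnik, D. Katz, C. Nair and P. Tetali. Simple deterministic approximation algorithms for counting matchings. *Proc. STOC*, 2007.
2. F. Chen, L. Lovász and I. Pak. Lifting Markov chains to speed up mixing. *Proc. STOC*, 1999, pp. 275–281.
3. X. Chen, Z. Chen and X. Zhang. Degree-free spectral independence for log-concave Holant measures. arXiv:2609.18835, 2026.
4. X. Chen, W. Feng, Z. Ju, T. Miao, Y. Yin and X. Zhang. Faster mixing of the Jerrum–Sinclair chain. *Proc. FOCS*, 2025.
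5. Z. Chen, K. Liu and E. Vigoda. Optimal mixing of Glauber dynamics: entropy factorization via high-dimensional expansion. *Proc. STOC*, 2021.
6. J.-M. Combes and L. Thomas. Asymptotic behaviour of eigenfunctions for multiparticle Schrödinger operators. *Communications in Mathematical Physics* **34** (1973), pp. 251–270.
7. P. Diaconis, S. Holmes and R. Neal. Analysis of a nonreversible Markov chain sampler. *Annals of Applied Probability* **10** (2000), pp. 726–752.
8. C. Godsil. Matchings and walks in graphs. *Journal of Graph Theory* **5** (1981), pp. 285–297.
9. T. Hayes and A. Sinclair. Liftings of tree-structured Markov chains. *Proc. APPROX-RANDOM*, 2010.
10. O. Heilmann and E. Lieb. Theory of monomer-dimer systems. *Communications in Mathematical Physics* **25** (1972), pp. 190–232.
11. J. Houdayer. A cluster Monte Carlo algorithm for 2-dimensional spin glasses. *European Physical Journal B* **22** (2001), pp. 479–484.
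12. M. Jerrum and A. Sinclair. Approximating the permanent. *SIAM Journal on Computing* **18** (1989), pp. 1149–1178.
13. M. Jerrum, A. Sinclair and E. Vigoda. A polynomial-time approximation algorithm for the permanent of a matrix with nonnegative entries. *JACM* **51** (2004), pp. 671–697.
14. R. Kannan, L. Lovász and M. Simonovits. Random walks and an $O^*(n^5)$ volume algorithm for convex bodies. *Random Structures & Algorithms* **11** (1997), pp. 1–50.
15. C. Liu and B. Meng. A simplified proof of the FPRAS for counting perfect matchings. arXiv:2610.26803, 2026.
16. T. Miao and Y. Yin. Sampling matchings in near-linear time. arXiv:2609.21936, 2026.
17. Y. Rabinovich, A. Sinclair and A. Wigderson. Quadratic dynamical systems. *Proc. FOCS*, 1992.
18. M. Röckner and F.-Y. Wang. Weak Poincaré inequalities and $L^2$-convergence rates of Markov semigroups. *Journal of Functional Analysis* **185** (2001), pp. 564–603.
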